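# Exact Lifting of Decision Tree Size to Nearest Neighbor Complexity with a Neuron of Polynomial Fan-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nearest Neighbor (NN) representation classifies a binary vector by the label of its closest anchor. Kilic, Sima and Bruck built such representations for several families of depth-2 threshold circuits and asked about general and deeper circuits. We determine the worst-case number of anchors and show that it is attained at polynomial fan-in. For every $m$ we give an explicit linear threshold gate with $O(m^{20})$ inputs and the following property. If any Boolean function $g$ is applied to $m$ disjoint copies of the gate, the minimum number of anchors is *exactly* the minimum number of leaves in a decision tree for $g$. No layer of $m$ linear threshold gates on more than $m$ inputs needs more anchors, and twice as many suffice without the condition on the inputs. The lower bound allows unlimited resolution, and it also holds for min-plus polynomial threshold functions and linear decision trees. It cannot be obtained from sign-rank.

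## I. Introduction

A neural network computes its answer layer by layer. A nearest neighbor classifier looks its answer up in a database of labeled points. Kilic, Sima and Bruck [1] asked whether the first can be replaced by the second. The main cost of such a replacement is the number of stored points, and this paper determines that cost in the worst case over the weights of the first layer.

We use the model of Hajnal, Liu and Turán [2].

**Definition 1.** An *NN representation* of $f:\{0,1\}^n\to\{0,1\}$ is a finite set of labeled *anchors* in $\mathbb R^n$ such that, for every $X\in\{0,1\}^n$, all anchors at minimum Euclidean distance from $X$ have label $f(X)$. The *NN complexity* $NN(f)$ is the minimum number of anchors.

We do not restrict the *resolution*, that is, the number of bits in an anchor coordinate.

A neuron is modeled by a *linear threshold gate* $\mathbb 1\{w^TX\ge b\}$ with integer $w$ and $b$. A threshold circuit of any depth whose inputs feed only its first layer computes

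$$f(X)=g(h_1(X),\dots,h_m(X)). \tag{1}$$

Here $h_1,\dots,h_m$ are the first-layer gates and $g$ is the function computed by the other layers. We write $g\circ h$ when the $h_j$ are copies of one gate $h$ on disjoint inputs.

For linear threshold gates, the constructions in [1] cover the cases where $g$ is AND, a symmetric function or a decision list. Several of them need *regularity conditions*, which include orthogonal weight vectors of equal norm. Some have exponential size, and no matching lower bounds are given. General top gates, larger depth and the removal of regularity are posed there as challenges.

The following quantity governs all these cases.

**Definition 2.** $DT(g)$ is the minimum number of leaves in a decision tree that computes $g$ by querying single variables. A *linear decision tree* may query arbitrary linear threshold functions of its input.

Our hard gate tests whether an addition overflows.

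**Definition 3.** The input of $\mathrm{CARRY}_m$ consists of $L+1$ *words* $t_0,\dots,t_L$, each an unsigned $\beta$-bit integer, and

$$\mathrm{CARRY}_m(t_0,\dots,t_L)=\mathbb 1\{t_0+\dots+t_L\ge 2^\beta\}.$$

The parameters $L=O(m^{14})$ and $\beta=O(m^6)$ are specified in Section III.

This is one linear threshold gate with $O(m^{20})$ input bits.

**Theorem 1.** *For every $m\ge1$ and every $g:\{0,1\}^m\to\{0,1\}$,*

$$NN(g\circ \mathrm{CARRY}_m)=DT(g).$$

*Moreover, every $n$-input function $f$ of the form (1) satisfies $NN(f)\le DT(g)$ if $m<n$, and $NN(f)\le 2DT(g)$ in all cases.*

Thus a family of functions $g$ admits $\mathrm{poly}(m,n)$ anchors for every choice of first layer if and only if it has decision trees of size $\mathrm{poly}(m)$. The "only if" direction depends on the polynomial fan-in. Table I lists some instances.

**Table I. Summary of the results for explicit functions**

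| Function $g$ | Anchors in [1] | $NN(g\circ\mathrm{CARRY}_m)$ |
|---|---|---|
| AND, OR | $m+1$ | $m+1$ |
| At least $t$ ones, $1\le t\le m$ | $\binom{m+1}{t}$ | $\binom{m+1}{t}$ |
| PARITY | $2^m$ | $2^m$ |
| Non-constant symmetric | a sum over interval boundaries | Eq. (10) |
| $\mathrm{OR}_q\circ\mathrm{AND}_w$, $m=qw$, $w\ge2$ | not covered | between $w^q$ and $2w^q$ |

Earlier exponential lower bounds for explicit functions with real anchors go through sign-rank [2], [3]. They use the connection with polynomial threshold functions over $\{1,2\}$ and over the min-plus semiring, studied by Hansen and Podolskii [4]. Anthony [5] gives strong bounds for almost all functions by counting. Linear decision lists have been bounded using monochromatic rectangles [6].

Sign-rank cannot prove Theorem 1. A majority of polynomially many threshold gates has a polynomial-size depth-2 circuit with polynomial weights [7], and so it has polynomial sign-rank under every partition of its inputs [8]. In contrast, the majority of $m$ copies of $\mathrm{CARRY}_m$ needs $\Theta(2^m/\sqrt m)$ anchors.

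Theorem 1 is a *lifting theorem* in the tradition of Raz and McKenzie [9]. Related theorems are known for real communication [10] and for parity decision trees [11]. In those results the target model cannot evaluate the inner function with a single query. Here the inner function has only two anchors and costs a linear decision tree one query. Also, the simulation loses no factor in size.

The lower bound turns a representation into a tree while maintaining a pool of anchors that may still be nearest. In each round we either query a gate so that the pool splits into two *disjoint* parts, or discard a constant fraction of the pool without a query. The difficulty is that the pool is exponentially larger than the number of inputs. We control all anchors at once with the tropical centerpoint theorem [12], [13], which restricts each word to a dense set of values. These restrictions push the sum away from the threshold. We bring it back using other words, by adapting the methods of Bogolyubov, Chang and Bourgain [14]–[17].

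Section II proves the upper bound. Section III shows that CARRY survives many rounds of restrictions, and Section IV proves the lower bound. Section V treats explicit top functions.

## II. NN Representations of Circuits of Any Depth

The nearest anchor $a$ is the one that maximizes the affine *score* $2a^TX-\|a\|^2$. We first turn a tree into affine scores by letting earlier tests dominate later ones, as is done for decision lists in [1], [4]. We then realize these scores by anchors. The conversion in [3] uses an extra dimension for this step. We stay in $\mathbb R^n$ by placing the anchors far away.

**Theorem 2.** *If $f$ has a linear decision tree with $S$ leaves, then $NN(f)\le 2S$. If the weight vectors of its tests do not span $\mathbb R^n$, then $NN(f)\le S$.*

*Proof.* To a node $v$ with test $w^TX\ge b$, assign $\ell_v(X)=w^TX-b+\frac12$. This has absolute value at least $\frac12$ on the cube. For a leaf $k$, put

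$$s_k(X)=\sum_{v\text{ above }k}\pm\,\tau^{\mathrm{depth}(v)}\ell_v(X),$$

with a plus sign when the path to $k$ follows the answer 1 at $v$.

Suppose $X$ reaches $k$, and the path to another leaf $k'$ leaves this path at a node $v$ of depth $d$. Then $s_k(X)-s_{k'}(X)=2\tau^d|\ell_v(X)|+O(\tau^{d+1})$. Hence, for a small fixed $\tau>0$, the leaf reached is always the unique maximizer.

Write $s_k(X)=u_k^TX+c_k$. Suppose a unit vector $y$ is orthogonal to all the weight vectors, and hence to every $u_k$. Give the label of leaf $k$ to the anchor

$$a_k=\varepsilon u_k+(\varepsilon^{-1}-\varepsilon^2c_k)\,y .$$

Then

$$2a_k^TX-\|a_k\|^2=2\varepsilon^{-1}y^TX-\varepsilon^{-2}+2\varepsilon s_k(X)+O(\varepsilon^2). \tag{2}$$

The first two terms do not depend on $k$. For small $\varepsilon$, the unique nearest anchor therefore belongs to the leaf reached. Anchors that are never nearest are discarded.

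In general, translate the cube so that its first coordinate is $\pm\frac12$. For each sign, substitute that coordinate into the scores and apply the construction with $y=\pm(1,0,\dots,0)$. The first term of (2) is $\varepsilon^{-1}$ for the $S$ anchors whose sign matches $X$, and $-\varepsilon^{-1}$ for the other $S$. So the matching family contains the nearest anchor, and its label is correct. ∎

**Corollary 2.1.** *A function of the form (1) has $NN(f)\le2DT(g)$, and $NN(f)\le DT(g)$ if its first-layer weight matrix has rank less than $n$.*

To see this, replace each variable in a tree for $g$ by its gate. This proves the upper bounds in Theorem 1.

In particular, a linear decision list of depth $m$ needs at most $2(m+1)$ anchors. This is within a factor of two of the bound conjectured in [1].

## III. Restrictions of the CARRY Gate

Each round of the lower bound restricts the words to dense sets that we do not choose. We need the gate to stay usable for $4m$ rounds. In every round we spend some words, arranged in symmetric groups, each of which can cancel the shift caused by restricting the remaining words.

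Set

$$R=4m,\quad K=12m+1,\quad M=7K+3,\quad \kappa=16\big(R(m+1)+1\big),\quad \eta=3^{-\kappa}/6 .$$

For an integer $\nu$, set

$$N=2^\nu,\quad L_0=60M\nu^2,\quad L=RL_0,\quad Q=\frac{\nu+2}{\eta},\quad \delta=\frac1{36\kappa LQ}.$$

We take the least $\nu\ge7$ for which

$$N\ge\delta^{-(R+1)(R\kappa+1)}, \tag{3}$$

and put $\beta=\nu+\lceil\log_2(L+1)\rceil$. Since $\log(1/\delta)=O(m^2+\log\nu)$ and $(R+1)(R\kappa+1)=O(m^4)$, we have $\nu=O(m^6)$. This gives the sizes in Definition 3.

A *box* $T=(T_l)_{l\in\Lambda}$ assigns a non-empty finite set of integers to each word in $\Lambda$. Its *points* are the tuples $t$ with $t_l\in T_l$. We write $\Sigma t$ for the sum of a point and $\Sigma T$ for the set of these sums. If $\Lambda$ is empty, then $\Sigma T=\{0\}$.

**Definition 4.** A *column* is a set of words together with two points $t,t'$ of the box on those words. A *setting* $e$ chooses $t_l$ or $t'_l$ for each word, and the *opposite* setting $\bar e$ reverses every choice. The *middle* of the column is $\frac12(\Sigma t+\Sigma t')$. The *level* $\lambda(e)$ is $\Sigma e$ minus the middle, so $\lambda(\bar e)=-\lambda(e)$.

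A pair $(T,\theta)$ stands for the gate $\mathbb 1\{\Sigma t>\theta\}$ on the box $T$.

**Definition 5.** Every pair is *0-flexible*. For $r\ge1$, the pair $(T,\theta)$ is *$r$-flexible* if its words can be partitioned into $M$ columns and a *reserve*, with a sub-box $Y$ on the reserve and a set of integers $B=-B$ containing 0, so that the following hold. Here $\theta_0$ is $\theta$ minus the sum of the middles.

1. Every column has a setting at every level in $B$.
2. For each $y\in\Sigma Y$, the set $B$ contains $\theta_0-y$, a larger element and a smaller element.
3. For each sub-box $Z$ of $Y$ with $|Z_l|\ge2^{-m}|Y_l|$ for all $l$, some $\theta'\in\Sigma Z$ makes $(Z,\theta')$ an $(r-1)$-flexible pair.

If the columns have settings $e_1,\dots,e_M$ and the reserve sums to $y$, then

$$\Sigma t-\theta=\sum_{p=1}^M\lambda(e_p)+y-\theta_0 . \tag{4}$$

By conditions 1 and 2, an $r$-flexible gate with $r\ge1$ takes both output values.

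**Theorem 3.** *There is an integer $\theta\in[0,LN]$ such that $(\{0,\dots,N\}^L,\theta)$ is $R$-flexible.*

In the rest of this section, $\|x\|$ is the distance from $x$ to the nearest integer. For a finite set $\Xi\subset\mathbb R/\mathbb Z$, define

$$\mathrm{Bohr}(\Xi,\rho)=\{v\in\mathbb Z:\ |v|\le\rho N,\ \|\xi v\|\le\rho\text{ for all }\xi\in\Xi\}.$$

These sets are symmetric, and $\mathrm{Bohr}(\Xi,\rho)+\mathrm{Bohr}(\Xi,\rho')\subseteq\mathrm{Bohr}(\Xi,\rho+\rho')$. Call a non-empty finite set $W\subset\mathbb Z$ *$(\Xi,\rho)$-stable* if

$$|W+\mathrm{Bohr}(\Xi,\rho)|\le(1+\eta)|W|.$$

Stable sets play the role of Bourgain's regular Bohr sets [15]. The next lemma combines a local form of Chang's lemma [14], [16] with Bogolyubov's argument [17]. It matters that the number of new frequencies does not depend on $|\Xi|$.

**Lemma 1.** *Let $0<\rho\le1$ and let $W$ be $(\Xi,\rho)$-stable. Suppose that each of $T_1,\dots,T_{L_0}\subseteq\{0,\dots,N\}$ lies in a translate of $W$ and has at least $2^{-R(m+1)}|W|$ elements. Then there are $\Xi'\supseteq\Xi$ with $|\Xi'|\le|\Xi|+\kappa$ and a partition of these words into $M$ columns, each of which has a setting at every level in*

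$$B=\mathrm{Bohr}\big(\Xi',\rho/(12\kappa)\big).$$

*Proof.* Write $\chi_\xi(x)=\exp(2\pi i\xi x)$, and let $\widehat U(\xi)$ be the average of $\chi_\xi$ over a finite set $U$. Define

$$\mathrm{Spec}=\Big\{\xi:\frac1{L_0}\sum_l|\widehat{T_l}(\xi)|^2\ge\frac12\Big\},\qquad \Omega=\{\xi:|\widehat W(\xi)|\ge3^{-\kappa}\}.$$

**Step 1: choosing the frequencies.** Call a sequence in Spec *independent* if none of its nontrivial combinations with coefficients in $\{0,\pm1\}$ lies in $\Omega$. We claim that every independent sequence is shorter than $\kappa$.

Suppose $\xi_1,\dots,\xi_\kappa$ is independent. By averaging, some $T_l$ has $\sum_a|\widehat{T_l}(\xi_a)|^2\ge\kappa/2$. Let $U\subseteq W$ be a translate of this set, and put

$$u_a(x)=\mathrm{Re}\big(\overline{\widehat U(\xi_a)}\,\chi_{\xi_a}(x)\big)\in[-1,1],\qquad P(x)=\prod_{a=1}^\kappa\Big(1+\frac{u_a(x)}4\Big)>0 .$$

Expand $P$ into $3^\kappa$ characters with coefficients of modulus at most 1. Independence gives $\mathbb E_WP\le2$.

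On the other hand, $\mathbb E_Uu_a=|\widehat U(\xi_a)|^2$, and $\ln(1+u/4)\ge u/4-1/16$ on $[-1,1]$. Jensen's inequality gives $\mathbb E_UP\ge\exp(\kappa/16)$. Therefore

$$2\ge \mathbb E_WP\ge2^{-R(m+1)}\exp\big(R(m+1)+1\big)>2,$$

a contradiction.

Form $\Xi'$ by adding a maximal independent sequence to $\Xi$. By maximality and the symmetry of $\Omega$, every $\xi\in\mathrm{Spec}$ is the sum of some $\omega\in\Omega$ and a $\{0,\pm1\}$-combination of this sequence.

Let $v\in B$. Stability implies that $W$ and $W+v$ differ in at most $2\eta|W|$ elements. Thus

$$4\|\omega v\|\cdot3^{-\kappa}\le|\chi_\omega(v)-1|\,|\widehat W(\omega)|\le2\eta ,$$

so $\|\omega v\|\le1/12$. The combination adds at most $\kappa/(12\kappa)=1/12$. Hence $\|\xi v\|\le1/6$, and

$$\cos(2\pi\xi v)\ge\tfrac12\qquad(\xi\in\mathrm{Spec},\ v\in B). \tag{5}$$

**Step 2: realizing one difference.** Let $F=5\nu$ and $v\in B$. We claim that any collection of at least $2L_0/3$ words contains a set $I$ of $F$ words with two points $t,t'$ on $I$ satisfying $\Sigma t-\Sigma t'=v$.

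Choose $I$ uniformly among the $F$-subsets of the collection, and then choose $t,t'$ independently and uniformly. Let $\varphi$ be the probability mass function of $\Sigma t-\Sigma t'$. Its Fourier transform is

$$\widehat\varphi(\xi)=\mathbb E_I\prod_{l\in I}|\widehat{T_l}(\xi)|^2\ge0 .$$

Outside Spec, the average of $|\widehat{T_l}(\xi)|^2$ over the collection is at most $3/4$. Maclaurin's inequality for elementary symmetric means then gives $\widehat\varphi(\xi)\le(3/4)^F$.

Also $\varphi(0)\ge1/(FN+1)$, since $\Sigma t$ takes at most $FN+1$ values. By Fourier inversion and (5),

$$\varphi(v)=\int_0^1\widehat\varphi(\xi)\cos(2\pi\xi v)\,d\xi\ \ge\ \frac{\varphi(0)}2-\frac32\Big(\frac34\Big)^F>0 .$$

The last inequality holds because $(4/3)^{5\nu}>N^2\ge3(FN+1)$ for $\nu\ge7$.

**Step 3: building the columns.** Let $\Gamma\subseteq B$ be maximal with distinct subset sums. Then every element of $B$ is a $\{0,\pm1\}$-combination of $\Gamma$. Also $2^{|\Gamma|}\le|\Gamma|N+1$, so $|\Gamma|\le2\nu$.

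For each column and each $\gamma\in\Gamma$, use Step 2 to select two fresh groups of $F$ words with difference $\gamma$. In total this uses at most $20M\nu^2=L_0/3$ words, so Step 2 always applies. Put the leftover words in the first column with $t_l=t'_l$.

Setting a whole group to $t$ or to $t'$ contributes $\gamma/2$ or $-\gamma/2$ to the level. The two groups for $\gamma$ can therefore contribute $-\gamma$, $0$ or $\gamma$. Hence every level in $B$ is attained. ∎

*Proof of Theorem 3.* We prove the following by induction on $r=0,\dots,R$, writing $j=R-r$ and $\rho=\delta^{j+1}$.

**Claim.** Let $|\Xi|\le j\kappa$ and let $W$ be $(\Xi,\rho)$-stable. Let $T$ be a box on $rL_0$ words, where each $T_l\subseteq\{0,\dots,N\}$ lies in a translate of $W$ and has at least $2^{-j(m+1)}|W|$ elements. Then $(T,\theta)$ is $r$-flexible for some $\theta\in\Sigma T$.

The theorem is the case $r=R$ with $\Xi=\emptyset$ and $W=\{0,\dots,N\}$. This $W$ is stable because $2\delta\le\eta$.

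The case $r=0$ is trivial. For $r\ge1$, apply Lemma 1 to $L_0$ of the words. This gives $\Xi'$, $B$ and the columns, and proves condition 1. The other words form the reserve.

Let $W_q=\mathrm{Bohr}(\Xi',q\delta\rho)$ for $0\le q\le Q$. We have $|W_0|=1$ and $|W_Q|\le2N+1<(1+\eta)^Q$. So $|W_{q+1}|\le(1+\eta)|W_q|$ for some $q<Q$. For this $q$, the set $W'=W_q$ is $(\Xi',\delta\rho)$-stable.

For a reserve word $l$,

$$\sum_{x\in\mathbb Z}|T_l\cap(W'+x)|=|T_l||W'| .$$

Since $W'=-W'\subseteq\mathrm{Bohr}(\Xi,\rho)$, at most $2|W|$ terms are nonzero. Let $Y_l$ be a largest of these intersections. Then

$$|Y_l|\ge2^{-j(m+1)-1}|W'|. \tag{6}$$

Choose any $\theta_0\in\Sigma Y$, and let $\theta$ be $\theta_0$ plus the sum of the middles. Every column attains level zero, so $\theta\in\Sigma T$.

We next check condition 2. Put $D=\delta^{-(R+1)}$, which is an integer. Dirichlet's simultaneous approximation theorem gives an integer $1\le v\le D^{R\kappa}$ with $\|\xi v\|\le1/D$ for all $\xi\in\Xi'$. By (3), $v\le N/D$. As $1/D\le\delta\rho$, we get $v\in\mathrm{Bohr}(\Xi',\delta\rho)$.

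For $y\in\Sigma Y$, the number $\theta_0-y$ is a sum of at most $L$ differences of elements of $W'$. Thus $\theta_0-y$ and $\theta_0-y\pm v$ all lie in $\mathrm{Bohr}(\Xi',3LQ\delta\rho)=B$.

Finally, by (6), every box $Z$ in condition 3 satisfies the hypothesis of the claim for $r-1$, with $\Xi'$ and $W'$. ∎

## IV. NN Representations of Circuits with CARRY Gates

We prove the lower bound in a more general model.

**Definition 6.** An *additive representation* of $f=g\circ\mathrm{CARRY}_m$ is a non-empty finite family of labeled scores

$$s_k(X)=b_k+\sum_{\text{words }l}s_{k,l}(t_l),$$

where the $s_{k,l}$ are arbitrary real functions, such that every maximizing score at $X$ has label $f(X)$.

We still call the indices $k$ anchors. Affine scores have this form, so every NN representation is additive.

**Theorem 4.** *Every additive representation of $g\circ\mathrm{CARRY}_m$ has at least $DT(g)$ anchors.*

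The first tool is the tropical centerpoint theorem [12]. We include a proof through the Fermat–Weber problem of [13]. It replaces a word by one vector $c$, after which we may favor any anchor we like on a dense set of values.

**Lemma 2.** *Let $Y$ and $A$ be non-empty finite sets, and let $s_k:Y\to\mathbb R$ for $k\in A$. There is $c\in\mathbb R^A$ such that, for every $k\in A$, the set*

$$Z^k=\{t\in Y:\ s_{k'}(t)-s_k(t)\le c_{k'}-c_k\text{ for all }k'\in A\}$$

*has at least $|Y|/|A|$ elements.*

*Proof.* Consider

$$\Psi(c)=\frac1{|Y|}\sum_{t\in Y}\max_k\big(s_k(t)-c_k\big)+\frac1{|A|}\sum_kc_k .$$

This function is unchanged when a common constant is added to all $c_k$, and it tends to infinity on the hyperplane $\sum_kc_k=0$. So it has a minimizer. Decreasing $c_k$ there by a small $\tau>0$ changes $\Psi$ by $\tau(|Z^k|/|Y|-1/|A|)$, which must be nonnegative. ∎

**Definition 7.** A *state of order $r$* consists of a set $J$ of unqueried gates, a restriction of the inputs, and a non-empty *pool* $A$ of labeled additive scores, with the following properties.

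- All words of the gates outside $J$ are fixed.
- For $j\in J$, some words of gate $j$ are fixed and the others range over a box $T^j$. The gate computes $\mathbb 1\{\Sigma t>\theta^j\}$ on this box, and $(T^j,\theta^j)$ is $r$-flexible.
- On every remaining input, all maximizers in $A$ have the correct label.

The next lemma carries out one round. Its proof uses opposite settings, which have opposite effects on every score. If one anchor can gain enough from the columns of a single gate, opposite settings split the pool. Otherwise most anchors are weak, and one anchor can be made to beat a constant fraction of them.

**Lemma 3.** *Consider a state of order $r\ge1$ with $J\ne\emptyset$ and $2\le|A|\le2^m$. By restricting the inputs further, we can obtain one of the following.*

- *(Query) For some $i\in J$, two states of order $r-1$ with unqueried set $J\setminus\{i\}$. Gate $i$ outputs 0 in one and 1 in the other, and their pools are disjoint subsets of $A$.*
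- *(Discard) One state of order $r-1$ with the same $J$ and a pool $A'$ satisfying $|A'|-1\le\frac34(|A|-1)$.*

*In both cases the constants $b_k$ may be slightly perturbed.*

*Proof.* Take the columns, $Y^j$, $B^j$ and $\theta_0^j$ of Definition 5 for each $j\in J$. For gate $j$ we use only settings with level in $B^j$. These are closed under taking opposites. A *configuration* $e=(e_{jp})$ chooses such a setting for every $j\in J$ and $p\in\{1,\dots,M\}$.

**Step 1: replacing the reserves by constants.** Apply Lemma 2 to each reserve word, with its set $Y^j_l$. For each gate $j$ and anchor $k$, this gives a sub-box $Z^{j,k}$ of $Y^j$ with density at least $2^{-m}$ in every word. By condition 3, there is $\theta^{j,k}\in\Sigma Z^{j,k}$ for which $(Z^{j,k},\theta^{j,k})$ is $(r-1)$-flexible. Define the *repair level*

$$v_j(k)=\theta_0^j-\theta^{j,k}.$$

By condition 2, the set $B^j$ contains $v_j(k)$ and elements on both sides of it.

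Let $V_k(e)$ be the score of $k$ at configuration $e$, with each reserve word's contribution replaced by its constant $c_k$ from Lemma 2. By additivity, the average contribution of a setting and its opposite is the same for all settings of a column. Hence

$$V_k(e)=C_k+\sum_{j,p}u_{jp}(e_{jp},k),\qquad u_{jp}(\bar e_{jp},k)=-u_{jp}(e_{jp},k). \tag{7}$$

Perturb the $b_k$ so that the $C_k$ are distinct. A small perturbation creates no new maximizer on the finite input set, and it does not affect the boxes $Z^{j,k}$.

Let $k^*$ maximize $C_k$. Only differences of scores matter, so subtract $V_{k^*}$ from every $V_k$. This preserves the form (7), and now

$$V_{k^*}\equiv0,\qquad C_k<0\quad(k\ne k^*).$$

A configuration $e$ and an anchor $k$ define a restriction: fix the columns to $e$, and restrict the reserve of each gate $j$ to $Z^{j,k}$. On these inputs, Lemma 2 gives $s_{k'}-s_k\le V_{k'}(e)-V_k(e)$ for all $k'$. We may therefore reduce the pool to

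$$A(e,k)=\{k'\in A:V_{k'}(e)\ge V_k(e)\}$$

without losing any maximizer.

Put $\Delta_j=\sum_p\lambda(e_{jp})-v_j(k)$. By (4), gate $j$ now outputs $\mathbb 1\{\Delta_j+y>\theta^{j,k}\}$, where $y$ is the sum of its reserve. There are two possibilities.

- If $\Delta_j=0$, the gate stays unqueried and is $(r-1)$-flexible.
- If $\Delta_j\ne0$, we fix its reserve to a point of $Z^{j,k}$ with sum $\theta^{j,k}$. Its output is then $\mathbb 1\{\Delta_j>0\}$.

So every pair $(e,k)$ gives a state of order $r-1$. It remains to choose the pairs.

**Step 2: choosing three columns.** From now on, "column $p$" means the $p$-th columns of all gates in $J$ together. Define

$$\sigma_{jp}(k)=\max_{e_{jp}}u_{jp}(e_{jp},k),\qquad \sigma_p(k)=\sum_{j\in J}\sigma_{jp}(k),\qquad G_p=\max_{k\in A}\big(C_k+\sigma_p(k)\big).$$

Column $p$ contributes at most $\sigma_p(k)$ to $V_k$ in absolute value. Also $G_p\ge0$, because of $k^*$.

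For each anchor $k$, call the $K$ columns with the largest $\sigma_p(k)$ *heavy* for $k$, breaking ties arbitrarily. Call a column *popular* if it is heavy for more than $(|A|-1)/6$ anchors of $A\setminus\{k^*\}$. Fewer than $6K$ columns are popular, so at least $K+3$ are not.

Among the unpopular columns, choose one with the largest $G_p$. Renumber it as column 1, put $G=G_1$, and let the anchor $k_1$ satisfy $C_{k_1}+\sigma_1(k_1)=G$. Choose two further unpopular columns that are not heavy for $k_1$, and number them 2 and 3. Then $G_3\le G$.

Let $E$ be the set of anchors $k\ne k^*$ for which none of the columns 1, 2, 3 is heavy. Since these columns are unpopular,

$$|E|\ge(|A|-1)/2 .$$

In every gate, fix a setting of column 1 that maximizes its contribution to $V_{k_1}$, and a setting of column 2 with the opposite level. Let $U_k$ be $C_k$ plus the contributions of these two columns to $V_k$. Column 3 will supply the repair levels.

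The largest gain available to $k$ from the remaining columns of one gate is

$$H(k)=\max_{j\in J}\sum_{p\ge4}\sigma_{jp}(k)\ \ge\ \frac1m\sum_{p\ge4}\sigma_p(k).$$

We distinguish whether some anchor satisfies

$$U_k-\sigma_3(k)+H(k)>2G. \tag{8}$$

**Case 1: an anchor $k^+$ satisfies (8).** Let gate $i$ attain $H(k^+)$. We construct two configurations $e^+$ and $e^-$.

In $e^+$, columns 1 and 2 have the settings just fixed. For $p\ge4$, gate $i$ takes a setting that maximizes its contribution to $V_{k^+}$. Every other gate takes a level-zero setting with nonnegative contribution to $V_{k^+}$. Such a setting exists because we may pass to the opposite one. In $e^-$, all columns except column 3 take the settings opposite to those of $e^+$.

It remains to set column 3. For $j\ne i$, give it level $v_j(k^+)$ in $e^+$ and level $v_j(k^*)$ in $e^-$. Then $\Delta_j=0$ for both $(e^+,k^+)$ and $(e^-,k^*)$.

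For gate $i$, let $\lambda=\sum_{p\ne3}\lambda(e^+_{ip})$. The same sum for $e^-$ is $-\lambda$. If $\lambda\ge0$, give column 3 a level above $v_i(k^+)$ in $e^+$ and a level below $v_i(k^*)$ in $e^-$. If $\lambda<0$, exchange "above" and "below". The two values of $\Delta_i$ are then nonzero and have opposite signs, so gate $i$ has different outputs in the two states.

All columns except column 3 cancel in $V_k(e^+)+V_k(e^-)$. Moreover, $V_{k^+}(e^+)$ is at least the left side of (8) for $k^+$. Hence, for every $k\in A$,

$$V_k(e^+)+V_k(e^-)\le2\big(C_k+\sigma_3(k)\big)\le2G<V_{k^+}(e^+)+V_{k^*}(e^-).$$

No anchor can therefore lie in both $A(e^+,k^+)$ and $A(e^-,k^*)$. This is a query.

**Case 2: no anchor satisfies (8).** First consider $k_1$, and let $x=\max\{\sigma_2(k_1),\sigma_3(k_1)\}$. At least $K-1=12m$ columns $p\ge4$ are heavy for $k_1$, and each has $\sigma_p(k_1)\ge x$. Thus $H(k_1)\ge12x$. Also $U_{k_1}-\sigma_3(k_1)\ge G-2x$. The failure of (8) gives $x\le G/10$, and so

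$$U_{k_1}-\sigma_3(k_1)\ge\tfrac45G .$$

Next consider $k\in E$, and let $x=\max_{p\le3}\sigma_p(k)$. Again $H(k)\ge12x$, and now $U_k-\sigma_3(k)\ge C_k-3x$. The failure of (8) gives $C_k+9x\le2G$. Since $C_k<0$,

$$U_k+\sigma_3(k)\le C_k+3x=\tfrac13(C_k+9x)+\tfrac23C_k<\tfrac23G .$$

As $G\ge0$, we conclude that

$$U_k+\sigma_3(k)<U_{k_1}-\sigma_3(k_1)\qquad(k\in E). \tag{9}$$

Let $e$ have the fixed settings in columns 1 and 2, the levels $v_j(k_1)$ in column 3, and level zero in all other columns. Let $e'$ agree with $e$ in columns 1, 2, 3 and be opposite to it elsewhere. Both $(e,k_1)$ and $(e',k_1)$ have $\Delta_j=0$ for all $j\in J$.

By (7) and (9), every $k\in E$ satisfies

$$V_k(e)+V_k(e')<V_{k_1}(e)+V_{k_1}(e').$$

So each $k\in E$ is missing from $A(e,k_1)$ or from $A(e',k_1)$. One of these pools omits at least $|E|/2\ge(|A|-1)/4$ anchors. This is a discard. ∎

*Proof of Theorem 4.* We first prove the following by induction on $|J|+d$.

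**Claim.** Let $d\ge0$ be an integer. Suppose a state has order at least $|J|+d$, with $|A|\le2^m$ and $|A|-1<(4/3)^d$. Then the restriction of $g$ by the outputs of the fixed gates has a decision tree with at most $|A|$ leaves.

If $J$ is empty, one leaf suffices. If $J$ is non-empty, the order is at least 1, so every pattern of outputs on $J$ occurs in the state. When $|A|=1$, all these patterns receive the same label, and again one leaf suffices.

Otherwise $d\ge1$ and Lemma 3 applies. After a discard, use the claim with $d-1$. After a query, place variable $i$ at the root and use the claim on both branches. Their pools are disjoint, so the total number of leaves is at most $|A|$. This proves the claim.

Now take an additive representation with anchor set $A$. Since $DT(g)\le2^m$, we may assume $|A|\le2^m$. Take $\theta$ from Theorem 3. In every gate, restrict $t_1,\dots,t_L$ to $\{0,\dots,N\}$ and fix $t_0=2^\beta-1-\theta$. This is a valid word because $0\le\theta\le LN<2^\beta$.

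Each gate now computes $\mathbb 1\{t_1+\dots+t_L>\theta\}$, so we have a state of order $4m$ with $|J|=m$. Since $2^m<(4/3)^{3m}$, the claim applies with $d=3m$ and gives $DT(g)\le|A|$. ∎

The function $g\circ\mathrm{CARRY}_m$ has more than $m$ inputs. Theorem 4 and Corollary 2.1 therefore complete the proof of Theorem 1.

A *min-plus polynomial threshold function* tests whether the minimum of one family of integer affine forms is at most the minimum of another [3], [4].

**Corollary 4.1.** *For $g\circ\mathrm{CARRY}_m$, the minimum number of leaves in a linear decision tree and the minimum number of forms in a min-plus polynomial threshold function both equal $DT(g)$. An NN representation under any $\ell_p$ distance with $1\le p<\infty$ has at least $DT(g)$ anchors.*

*Proof.* The first part of the proof of Theorem 2 turns a linear decision tree into affine scores, one per leaf. With rational $\tau$, clearing denominators and negating gives a min-plus representation of the same size. A min-plus representation becomes additive after we break ties by shifting one family by $\frac12$ and negate the forms. Both measures are thus at least $DT(g)$, and a tree for $g$ attains this value. Finally, the score $-\|X-a\|_p^p$ is additive. ∎

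## V. NN Representations with Symmetric and AND-OR Top Functions

Theorem 1 reduces the remaining questions to counting leaves. An *interval* of a symmetric function is a maximal range $[a,b]$ of Hamming weights on which it is constant.

**Theorem 5.** *If $g$ is a non-constant symmetric function of $m$ variables, then*

$$NN(g\circ\mathrm{CARRY}_m)=\sum_{\text{intervals }[a,b]}\left[\binom ma+\binom mb-\binom{m-b+a}{a}\right]. \tag{10}$$

*Proof.* An optimal tree repeats no query on a path and stops as soon as the value is determined. After $x$ ones and $y$ zeros, the value is determined exactly when $[x,m-y]$ lies in an interval $[a,b]$. At the first such moment, $x=a$ or $m-y=b$.

The leaves for this interval with $x=a$ correspond bijectively to the inputs of weight $a$. Those with $m-y=b$ correspond to the inputs of weight $b$. The leaves with both properties correspond to the answer sequences with $a$ ones and $m-b$ zeros. Inclusion–exclusion and Theorem 1 give (10). ∎

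Disjoint CARRY gates satisfy the regularity conditions of [1]. Theorem 3 of that paper uses $\binom mt$ anchors for each weight $t$ adjacent to a change in the value of $g$. Comparing this count with (10) gives the following.

**Corollary 5.1.** *For non-constant symmetric $g$, that construction has minimum size for $g\circ\mathrm{CARRY}_m$ if and only if every interval other than the first and the last is a single point. In particular, PARITY needs exactly $2^m$ anchors, and the threshold "at least $t$ ones" needs exactly $\binom{m+1}t$.*

For a depth-3 example, let $g$ be the OR of $q$ disjoint ANDs of $w\ge2$ variables, so that $m=qw$. Evaluating the ANDs in turn uses $1+w+\dots+w^q\le2w^q$ leaves.

Conversely, the $w^q$ inputs with exactly one zero in each AND reach different leaves. If two of them reached the same leaf, so would their coordinatewise OR, on which $g$ equals 1. Hence

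$$w^q\le NN(\mathrm{OR}_q\circ\mathrm{AND}_w\circ\mathrm{CARRY}_m)\le2w^q .$$

## VI. Conclusion and Future Directions

For threshold circuits with more inputs than first-layer gates, the worst-case NN complexity is the decision tree size of the function computed above the first layer. One gate of polynomial fan-in attains this value for all such functions at once.

The fan-in $O(m^{20})$ has not been optimized. Our proof uses many long words, and it does not show whether a comparison of two polynomially long words, or a gate with polynomial weights, has the same property. It also does not determine the complexity for particular small first layers, such as the one in inner product modulo 2. Other natural questions are whether the factor 2 in Theorem 2 is needed when the weights span $\mathbb R^n$, and what replaces decision tree size when several neighbors vote or a few errors are allowed.
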